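# One step size for all photon counts: the exact stability threshold of Deep Equilibrium Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror Descent with Burg's entropy is a standard solver for Poisson inverse problems, and it is the layer of the deep equilibrium model DEQ-MD. Its convergence theory requires a step size inversely proportional to a sum of photon counts, so no fixed layer is covered for all inputs. We show that the projection onto the pixel range $[0,a]^n$ removes this restriction, although it does not change the relative smoothness constant. For every nonnegative operator $A$, the unregularized iteration converges for all data and all initializations if and only if $\tau\le 2/(a\|A\|_1)$, where $\|A\|_1$ is the largest column sum. In deblurring, this exceeds the usual step $1/\|y\|_1$ by a factor of the order of the number of pixels. We obtain a sharp analogue for smooth regularizers, convergence results without convexity, and a per-pixel rate $O(\log k/k)$ in the convex case that is uniform over all data. We also compute the exact data-independent descent threshold of every separable potential. It vanishes for Shannon's entropy, and the weakest barrier for which it is positive is $\log\log(1/x)$.

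## 1. Introduction

In fluorescence microscopy, astronomy and emission tomography, the measurements are photon counts. An image $x\in\mathbb R^n_{\ge0}$ has to be recovered from
$$y\sim\mathrm{Poiss}(Ax),$$
where $A\in\mathbb R^{m\times n}_{\ge0}$ has no zero row. Up to a constant, the negative log-likelihood is
$$\mathrm{KL}(y,Ax)=\sum_{i=1}^m \Big(y_i\log\frac{y_i}{(Ax)_i}+(Ax)_i-y_i\Big). \tag{1.1}$$

The classical method for minimizing (1.1) is the EM, or Richardson–Lucy, algorithm [7]. It has no step size, and its monotonicity follows from Jensen's inequality [8]. Recent work interprets it as Mirror Descent in logarithmic variables [9] and develops related Bregman schemes for regularized problems [10, 11].

A second family of methods applies Mirror Descent with Burg's entropy $h(x)=-\sum_j\log x_j$. Bauschke, Bolte and Teboulle [2, Lemma 7] proved that $Lh-\mathrm{KL}(y,A\cdot)$ is convex for $L=\|y\|_1$. The theory of relative smoothness [2, 3, 4] then allows steps up to $1/\|y\|_1$. Dragomir, Even and Hendrikx [6, Proposition 2] lowered the constant for sparse $A$, and the denoising case, with step $1/\max_i y_i$, is studied in [12]. Rates for boundary minimizers are given in [14]. To our knowledge, all constant-step guarantees for this iteration depend on the counts. Larger steps are found at run time, by backtracking [5] or by adaptive rules [13].

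Daniele, Villa, Vaiter and Calatroni [1] use this iteration, with a learned regularizer, as the layer of a deep equilibrium model called DEQ-MD. Following [5], they add a projection onto $[0,a]^n$ in order to bound the Hessian of the regularizer. They also report that backtracking accepts steps far above the theoretical one [1, Section 6.3].

A network layer is meant to be one map, used for every input. Poisson counts are unbounded, however, so every fixed step violates the known conditions for some $y$. This raises the question studied here: *is there a step size for which DEQ-MD is well-posed for all data, and what is the largest one?*

**Contribution.** Section 2 recalls the layer and shows that relative smoothness cannot answer the question. Section 3 contains the main results: a descent lemma whose constant does not involve $y$, convergence of the iterates, the exact threshold for every $A$, and a rate that is uniform in $y$. Section 4 determines which other potentials have a data-independent descent step. Section 5 draws consequences for the forward and backward passes. The longer proofs are collected in the appendices.

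## 2. The DEQ-MD layer

Operations on vectors are entrywise. Set $\Omega=(0,a]^n$, $s=A^\top\mathbf 1$ and $\|A\|_1=\max_js_j$. The regularizer is any $R\in C^2(\mathbb R^n)$. We fix $M_1,M_2\ge0$ such that
$$\|\nabla R\|_\infty\le M_1,\qquad \nabla^2R\preceq M_2I\qquad\text{on }[0,a]^n, \tag{2.1}$$
and define
$$\Lambda:=\|A\|_1+M_1+aM_2 .$$
This constant does not depend on the data. For $y\in\mathbb R^m_{\ge0}$, let
$$F=\mathrm{KL}(y,A\cdot)+R,\qquad \Psi=F+\iota_{[0,a]^n}.$$
The domain of $\Psi$ consists of the points of the cube with $(Ax)_i>0$ whenever $y_i>0$. The sublevel sets of $\Psi$ are compact subsets of this domain.

### 2.1 Well-posedness

Let $D_h(z,x)=\sum_j\big(z_j/x_j-\log(z_j/x_j)-1\big)$. The layer of [1, Proposition 4.5] is
$$T(x)=\operatorname*{argmin}_{z\in[0,a]^n}\ \langle\nabla F(x),z\rangle+\frac1\tau D_h(z,x),\qquad x\in\Omega. \tag{2.2}$$
Minimizing each coordinate separately gives, for every $\tau>0$,
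$$T(x)_j=\frac{x_j}{\max\{x_j/a,\ 1+\tau x_j\partial_jF(x)\}}. \tag{2.3}$$
Thus $T$ maps $\Omega$ into itself, and (2.3) extends it continuously to $\operatorname{dom}\Psi$.

Formula (2.3) agrees with the closed form $\Pi_{[0,a]^n}\big(x/(1+\tau x\nabla F(x))\big)$ of [1] when all denominators are positive. At the steps considered here a denominator can be negative, and then (2.2) sends the pixel to $a$, not to $0$.

**Definition 2.1 (Well-posedness).** The layer is *well-posed at $y$* if, for every $x^0\in\Omega$, the orbit $x^{k+1}=T(x^k)$ converges to a fixed point in $\operatorname{dom}\Psi$.

This adapts [1, Definition 2.1] by allowing zero pixels in the limit, which already occur for $y=0$.

### 2.2 The limits of relative smoothness

For $x\in\Omega$, write $X=\operatorname{diag}(x)$ and
$$p_{ij}=\frac{A_{ij}x_j}{(Ax)_i},\qquad w_j=\sum_iy_ip_{ij}.$$
Each $p_i=(p_{ij})_j$ is a probability vector, and $w_j$ is the number of photons that the EM algorithm attributes to pixel $j$. We have
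$$x_j\,\partial_j\mathrm{KL}(y,Ax)=s_jx_j-w_j,\qquad X\,\nabla^2\mathrm{KL}(y,Ax)\,X=\sum_iy_i\,p_ip_i^\top\preceq\operatorname{diag}(w). \tag{2.4}$$
The constant in the next lemma is the one of [6].

**Lemma 2.2.** *Let $R=0$ and $L_y=\max_j\sum_{i:A_{ij}>0}y_i$. For every $a>0$, the least $L$ such that $Lh-F$ is convex on $\Omega$ is $L_y$. The unprojected step $x/(1+\tau x\nabla F(x))$ is defined and positive on all of $\Omega$ if and only if $\tau L_y\le1$.*

*Proof.* Both sufficiency statements follow from (2.4) and $w_j\le L_y$. For necessity, let $j$ attain the maximum, and take $x_j=t$ and $x_l=\varepsilon t$ for $l\ne j$. As $\varepsilon\to0$, both $\sum_iy_ip_{ij}^2$ and $w_j$ tend to $L_y$. This gives the first claim. Letting also $t\to0$, the denominator $1+\tau s_jx_j-\tau w_j$ tends to $1-\tau L_y$. ∎

So no step works for all $y$ without the projection, and the projection does not improve the relative smoothness constant. If $A$ has a positive column, that constant is exactly $\|y\|_1$.

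## 3. Convergence theory

### 3.1 A descent lemma that does not depend on the data

In the variables $\log x_j$, the part of $F$ that depends on $y$ is concave, so its curvature can only help descent. The curvature of the remaining part at pixel $j$ is at most $\Lambda x_j$. The projection keeps this below $a\Lambda$ along the whole step, however long the step is.

**Theorem 3.1 (Descent).** *If $0<\tau\le2/(a\Lambda)$, then for all $y\in\mathbb R^m_{\ge0}$ and $x\in\Omega$,*
$$\Psi(x)-\Psi(T(x))\ \ge\ \Big(\frac1\tau-\frac{a\Lambda}2\Big)\,D_h\big(x,T(x)\big). \tag{3.1}$$

*Proof.* See Appendix B.1. ∎

The arguments of $D_h$ in (3.1) are in the opposite order to those in the sufficient decrease estimate of [3]. Section 5.1 shows that this is necessary.

**Remark 3.2 (Other detectors).** Suppose that the counts $N\sim\mathrm{Poiss}(Ax+\beta)$, with background $\beta\ge0$, are observed only through a reading $v$. Assume that its conditional density $q(v\mid N)$ is bounded in $N$ and not identically zero. This covers Poisson–Gaussian noise, saturation and one-bit sensors. The negative log-likelihood is $\langle s,x\rangle-G(x)$ plus a constant, where
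$$G(x)=\log\sum_{N\in\mathbb N^m}q(v\mid N)\prod_i\frac{(Ax+\beta)_i^{N_i}}{N_i!}.$$
The sum is an entire power series in $x$ with nonnegative coefficients, so $G$ is convex in $\log x$ by Hölder's inequality. Appendix B.1 uses only this convexity and the differentiability of $G$. Theorem 3.1 therefore holds for all these likelihoods, with the same step.

### 3.2 Convergence of the iterates

**Theorem 3.3 (Convergence).** *Let $0<\tau\le2/(a\Lambda)$. The orbit of $x^0\in\Omega$ converges to a fixed point of $T$ that is a critical point of $\Psi$ in each of the following cases.*

1. *$R$ is convex and analytic on $\mathbb R^n$, and $y\in\mathbb R^m_{\ge0}$ is arbitrary.*
2. *$R=R_0+\langle c,\cdot\rangle$ with $R_0\in C^2(\mathbb R^n)$ arbitrary, $c$ lies outside a Lebesgue null set depending only on $(A,R_0,a)$, and $y\in\mathbb N^m$ is arbitrary.*
3. *$R$ is analytic, $\tau<2/(a\Lambda)$, $y\in\mathbb R^m_{\ge0}$, and the orbit has a cluster point in $\Omega$.*

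*Proof.* See Appendix B.3. ∎

In cases 1 and 2 the limit may have zero pixels. By case 2, any smooth non-convex regularizer gives a single layer that is well-posed at all count vectors, after an arbitrarily small generic linear perturbation. The proof of [1, Proposition 4.5] uses Lipschitz continuity of $\nabla h$ on sublevel sets, which implies the cluster point hypothesis of case 3.

### 3.3 The threshold is exact

**Theorem 3.4 (Exact threshold).**

1. *Let $R=0$ and let $A$ be any nonnegative matrix without zero rows. The layer is well-posed at every $y\in\mathbb R^m_{\ge0}$ if and only if*
$$\tau\le\frac{2}{a\|A\|_1}.$$
2. *Let $A$ have equal column sums, and let $M_1>0$ and $M_2\ge0$. There is a convex analytic $R$ satisfying (2.1) whose layer is well-posed at every $y\in\mathbb R^m_{\ge0}$ if and only if $\tau\le2/(a\Lambda)$.*

*In both cases, every larger step has an orbit of period two for some $y$.*

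*Proof.* See Appendix B.4. ∎

**Remark 3.5 (Integer counts).** Let $R=0$ and $A=\alpha K$, where $K$ is a normalized periodic convolution and $\alpha$ is the exposure. Appendix B.4 gives an orbit of period two at $y=N\mathbf 1$ whenever $2/\tau<N<a\alpha$. For $a\alpha>1$, the threshold over integer data therefore lies between $2/(a\alpha)$ and $2/(a\alpha-1)$.

### 3.4 A rate that is uniform in the data

The usual proof of the $O(1/k)$ rate needs the Bregman model to majorize $F$, which fails at these steps. The difficulty comes from pixels that jump from a very small value to $a$. We control their effect by the slack in Jensen's inequality, one detector at a time.

**Theorem 3.6 (Rates).** *Let $R$ be convex and $\kappa:=1-\tau a\Lambda/2>0$. For all $y\in\mathbb R^m_{\ge0}$, $x^0,z\in\Omega$ and $k\ge1$,*
$$\Psi(x^k)-\Psi(z)\le\frac1k\Big(\frac{D_h(z,x^0)}\tau+\frac6\kappa\big(\Psi(x^0)-\min\Psi\big)\Big). \tag{3.2}$$
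*If $x^0\in[\varepsilon a,a]^n$ with $0<\varepsilon\le1$, then for every $y\in\mathbb R^m_{\ge0}$,*
$$\frac{\Psi(x^k)-\min\Psi}{n}\le\frac1{\tau k}\Big(\log k+\frac{80}{\kappa\varepsilon}\Big). \tag{3.3}$$

*Proof.* See Appendix B.2. ∎

For $\tau=1/(a\Lambda)$, the number of iterations needed for a given accuracy per pixel is thus bounded in terms of $a\Lambda$ and $\varepsilon$ alone.

**Remark 3.7 (Comparison).** Let $R=0$, let all column sums equal $\sigma$, and let $x^0=a\mathbf 1$. For $y=0$, the left side of (3.3) equals $\sigma/(a^{-1}+k\tau\sigma)$. The order of (3.3) is therefore optimal up to the logarithm.

For $y=\frac a2A\mathbf 1$ and the classical step $\tau=1/\|y\|_1$, formula (2.3) gives
$$\frac{a}{2x_j^k}=1-\frac12\Big(1-\frac1n\Big)^k.$$
That step needs of the order of $n$ iterations to reach a fixed small error per pixel.

## 4. On the choice of the potential

The authors of [1, Remark 4.7] point out that Burg's entropy is not the only possible potential. We now determine which separable potentials give descent for all data with one step size.

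Let $\phi\in C^1((0,a])$ have a strictly increasing derivative, with $\phi'(0^+)=-\infty$. Replacing $h$ by $\sum_j\phi(x_j)$ in (2.2) defines a layer $T_\phi$ through
$$\phi'\big(T_\phi(x)_j\big)=\min\{\phi'(a),\ \phi'(x_j)-\tau\partial_jF(x)\}. \tag{4.1}$$
Let $\mathcal M(\xi,\zeta)=(\zeta-\xi)/\log(\zeta/\xi)$ be the logarithmic mean, and set
$$c(\phi)=\inf_{\substack{\xi,\zeta\in(0,a]\\ \xi\ne\zeta}}\frac{\xi\,\big(\phi'(\zeta)-\phi'(\xi)\big)}{\mathcal M(\xi,\zeta)-\xi}\ \ge 0. \tag{4.2}$$

**Theorem 4.1 (Descent threshold of a potential).** *If $\tau\Lambda\le c(\phi)$, then $\Psi(T_\phi(x))\le\Psi(x)$ for all $y\in\mathbb R^m_{\ge0}$ and $x\in\Omega$. For $R=0$ and every $A$, this property holds if and only if $\tau\|A\|_1\le c(\phi)$.*

**Corollary 4.2 (The weakest admissible barrier).**

1. *Burg's entropy has $c(\phi)=2/a$.*
2. *Every $\phi$ satisfies $\liminf_{\xi\to0}\phi(\xi)/\log\log(1/\xi)\ge a\,c(\phi)$. In particular, $c(\phi)=0$ for Shannon's entropy and for every potential that is bounded near $0$.*
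3. *The potential $\phi(\xi)=\log\log(e^2a/\xi)$ has $c(\phi)\ge1/(4a)$. Yet for $y\ne0$, the function $\mathrm{KL}(y,A\cdot)$ is not smooth relative to it with any constant.*
4. *If $c(\phi)>0$, every orbit of $T_\phi$ satisfies $\liminf_k\,(k\log k)\,x_j^k>0$ for all $j$.*

*Proof.* See Appendix C for both statements. ∎

By item 4, a separable layer that decreases the Poisson objective for all data cannot converge linearly to an image with a zero pixel. Within this class, the lack of contractivity discussed in [1] is unavoidable.

## 5. Consequences for the implementation

### 5.1 Forward pass

Consider deblurring with $A=\alpha K$, $a=1$ and $R=0$. The threshold is $2/\alpha$. An image of mean intensity $1/2$ has $\|y\|_1\approx\alpha n/2$, so the gain over $1/\|y\|_1$ is about $n$. For the $256\times256$ color images of [1], this is about $2\cdot10^5$. The gain over $1/L_y$ is of the order of the number of pixels in the support of the kernel.

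With a regularizer, $M_1$ and $M_2$ may dominate $\Lambda$, and Theorem 3.4 shows that neither can be dropped. They do not grow with $n$ when $R$ is a sum of translates of a smooth function of one patch, as for a convolutional network with fixed weights.

When these constants are unknown, one can backtrack with parameters $\gamma,\eta\in(0,1)$, multiplying $\tau$ by $\eta$ until
$$\Psi(x)-\Psi(T(x))\ge\frac\gamma\tau D_h\big(x,T(x)\big).$$
By Theorem 3.1, this test is passed once $\tau\le2(1-\gamma)/(a\Lambda)$. Starting from $\tau_0$, the step never falls below $\min\{\tau_0,\,2\eta(1-\gamma)/(a\Lambda)\}$, whatever the data and the iterate.

The test in [1, Algorithm 1] uses $D_h(T(x),x)$ and has no such lower bound. Take $m=n=1$, $A=1$, $R=0$ and $\tau y>1$. For small $x$ we have $T(x)=a$. The decrease is $O(\log(1/x))$ while $D_h(a,x)\sim a/x$, so the step is rejected.

### 5.2 Backward pass

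Let $x\in(0,a)^n$ be a local minimizer of $\Psi$. Then $X^{-1}\,DT(x)\,X=I-\tau X\nabla^2F(x)X$. Stationarity gives $w_j=x_j(s_j+\partial_jR(x))$, so (2.4) yields
$$0\preceq X\nabla^2F(x)X\preceq a\Lambda I.$$
For $\tau\le2/(a\Lambda)$ and every $y$, the Jacobian is therefore nonexpansive in the norm $v\mapsto\|v/x\|_2$. This is a weighted counterpart of the bound observed numerically in [1, Section 5.2.1].

## 6. Conclusions and Outlook

With the projection onto the pixel range, the admissible step of Burg Mirror Descent is governed by the peak intensity $a\|A\|_1$ instead of the total photon count. The threshold is exact for every forward operator, and it yields a single DEQ-MD layer for all inputs.

Two questions are not settled here. Theorem 3.3 does not cover non-generic, non-convex regularizers when all cluster points have zero pixels. Theorem 4.1 concerns monotone descent, so it leaves open whether a potential with $c(\phi)=0$ can converge non-monotonically for all data.

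## Appendix A. Auxiliary results

**Lemma A.1.** *The continuous function*
$$\chi(d)=d(1-e^{-d})-2\min\{1,e^{-d}\}\,(e^d-1-d)$$
*is positive for $d\ne0$ and tends to $+\infty$ as $|d|\to\infty$. Moreover, for all real $d$,*
$$e^{-d}-1+d\le d(1-e^{-d}),\qquad (1+e^{-d})(d-1)_+\le d(1-e^{-d}). \tag{A.1}$$

*Proof.* For $d>0$, we have $\chi(d)=(1+e^{-d})\big(d-2\tanh(d/2)\big)$. For $d=-r<0$, the bound $e^{-r}-1+r\le r^2/2$ gives $\chi(d)\ge r(e^r-1)-r^2\ge r^3/2$. The first inequality in (A.1) is $1+d\le e^d$. The second is trivial for $d\le1$, and for $d>1$ it is $2d\le1+e^d$. ∎

**Theorem A.2 (Kurdyka–Łojasiewicz inequality; [15, Theorem 3.1], [1, Corollary 4.4]).** *Let $R$ be analytic and let $\bar x\in\Omega$ be a critical point of $\Psi$. There is a function $\psi(t)=C_0t^{1-\vartheta}$, with $C_0>0$ and $\vartheta\in[0,1)$, such that*
$$\psi'\big(\Psi(x)-\Psi(\bar x)\big)\operatorname{dist}\big(0,\partial\Psi(x)\big)\ge1$$
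*for all $x\in\Omega$ near $\bar x$ with $\Psi(x)>\Psi(\bar x)$.*

**Theorem A.3 (Bifurcation; [17, Theorem 1.7]).** *Let $\Phi(t,\xi)\in\mathbb R^N$ be smooth near $(t_0,0)\in\mathbb R\times\mathbb R^N$, with $\Phi(t,0)=0$ for all $t$. Suppose that the kernel of $D_\xi\Phi(t_0,0)$ is spanned by $\xi_0\ne0$, and that $\partial_tD_\xi\Phi(t_0,0)\xi_0$ is not in the range of $D_\xi\Phi(t_0,0)$. Then $\Phi$ has a curve of zeros $(t(r),\xi(r))$ with $t(r)\to t_0$ and $\xi(r)=r\xi_0+o(r)$ as $r\to0$.*

## Appendix B. Proofs of Section 3

Write $F=Q-G+\text{const}$, where
$$Q(x)=\langle s,x\rangle+R(x),\qquad G(x)=\sum_iy_i\log(Ax)_i .$$
For $x\in\Omega$, set $x^+=T(x)$, $d=\log(x^+/x)$, $g=\nabla F(x)$ and $b=\nabla Q(x)$. Then $|b_j|\le\Lambda$ and $w_j=x_j\partial_jG(x)$.

By (2.3), $e^{-d_j}=\max\{x_j/a,\,1+\tau x_jg_j\}$. Hence there are numbers $\omega_j\ge0$ with
$$-x_jg_j=w_j-b_jx_j=\frac{1-e^{-d_j}}\tau+\omega_j . \tag{B.1}$$
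If $\omega_j>0$, then $x_j^+=a$, and so $d_j\ge0$. Define
$$S=\sum_jd_j(1-e^{-d_j}),\qquad J=G(x^+)-G(x)-\langle w,d\rangle,\qquad E=J+\langle\omega,d\rangle .$$
Since $G$ is convex in $\log x$, we have $J\ge0$. This is the Jensen inequality behind the EM algorithm [8]. It follows that $E\ge0$. By (A.1),
$$D_h(x,x^+)=\sum_j(e^{-d_j}-1+d_j)\le S. \tag{B.2}$$

### B.1 Proof of Theorem 3.1

The curve $x(t)=xe^{td}$, $0\le t\le1$, stays in $\Omega$. By (2.1),
$$\frac{\mathrm d^2}{\mathrm dt^2}Q(x(t))=\sum_jx_j(t)\,\partial_jQ(x(t))\,d_j^2+\big\langle\nabla^2R(x(t))\,x(t)d,\ x(t)d\big\rangle\le\Lambda\sum_jx_je^{td_j}d_j^2 .$$
Integrating twice and using the definition of $J$, we get
$$F(x^+)-F(x)\le\sum_jx_jg_jd_j+\Lambda\sum_jx_j(e^{d_j}-1-d_j)-J. \tag{B.3}$$
This inequality holds for any two points $x,x^+\in\Omega$.

Both $x_j$ and $x_j^+$ are at most $a$, so $x_j\le a\min\{1,e^{-d_j}\}$. The second term of (B.3) is therefore at most $\frac{a\Lambda}2\big(S-\sum_j\chi(d_j)\big)$. By (B.1), the first term equals $-S/\tau-\langle\omega,d\rangle$. Thus
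$$\Psi(x)-\Psi(x^+)\ge\Big(\frac1\tau-\frac{a\Lambda}2\Big)S+E+\frac{a\Lambda}2\sum_j\chi(d_j). \tag{B.4}$$
Lemma A.1 and (B.2) now give (3.1). ∎

### B.2 Proof of Theorem 3.6

**Lemma B.1.** *Let $R$ be convex and $\tau a\Lambda\le2$. For all $x,z\in\Omega$,*
$$\Psi(x)-\Psi(z)\le\frac{D_h(z,x)-D_h(z,x^+)}\tau+\frac{3S}\tau+6E .$$

*Proof.* Let $\rho=z/x$. Convexity of $Q$ gives $Q(x)-Q(z)\le-\sum_jb_jx_j(\rho_j-1)$. Direct computation gives
$$\sum_j(1-e^{-d_j})(\rho_j-1)=D_h(z,x)-D_h(z,x^+)+D_h(x,x^+).$$
Substituting for $b_jx_j$ from (B.1) and using (B.2), we obtain
$$\Psi(x)-\Psi(z)\le\frac{D_h(z,x)-D_h(z,x^+)+S}\tau+W,$$
where
$$W:=G(z)-G(x)-\sum_j(w_j-\omega_j)(\rho_j-1).$$
It remains to prove $W\le2S/\tau+6E$.

**1. Splitting the multiplier.** Write $\omega_j=\theta_jw_j+\omega_j'$, where $\omega'_j=(\omega_j-w_j)_+$ and $\theta_j\in[0,1]$, with $\theta_j=0$ if $w_j=0$. If $\theta_j>0$ or $\omega'_j>0$, then $x_j^+=a\ge z_j$, so $d_j\ge0$ and $\rho_j\le e^{d_j}$.

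Set $\mu_i=\sum_jp_{ij}(1-\theta_j)d_j$ and
$$W_i=\log\sum_jp_{ij}\rho_j-\sum_jp_{ij}(1-\theta_j)(\rho_j-1),\qquad E_i=\log\sum_jp_{ij}e^{d_j}-\mu_i .$$
Then
$$W=\sum_iy_iW_i+\sum_j\omega'_j(\rho_j-1),\qquad E=\sum_iy_iE_i+\sum_j\omega'_jd_j. \tag{B.5}$$
Since $|b_jx_j|\le\Lambda ae^{-d_j}\le2e^{-d_j}/\tau$, identity (B.1) gives
$$1-3e^{-d_j}\le\tau(w_j-\omega_j)\le1+e^{-d_j}. \tag{B.6}$$
If $\omega'_j>0$, the left inequality forces $0\le d_j<\log3$. On this interval $e^{d_j}-1\le2d_j$. Hence
$$\omega'_j(\rho_j-1)\le2\omega'_jd_j\qquad\text{for all }j. \tag{B.7}$$

**2. One detector.** Put
$$\alpha_i=\sum_jp_{ij}\big(\theta_j+(1-\theta_j)\rho_j\big)>0,\qquad\beta_i=\sum_jp_{ij}\theta_j(e^{d_j}-1)\ge0 .$$
Then $\sum_jp_{ij}\rho_j\le\alpha_i+\beta_i$. Bounding the logarithm by its tangent at $1+\beta_i$ gives
$$W_i\le\log(\alpha_i+\beta_i)-(\alpha_i-1)\le\log(1+\beta_i)+\frac{(1-\alpha_i)\beta_i}{1+\beta_i}\le2\log(1+\beta_i).$$
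By Jensen's inequality,
$$\sum_jp_{ij}e^{d_j}=\beta_i+\sum_jp_{ij}\big(\theta_j+(1-\theta_j)e^{d_j}\big)\ge\beta_i+e^{\mu_i},$$
so $E_i\ge\log(1+\beta_ie^{-\mu_i})$. Let $r_i=(\mu_i-1)_+$. Since $e^{-r_i}\le3e^{-\mu_i}$,
$$\log(1+\beta_i)\le r_i+\log(1+\beta_ie^{-r_i})\le r_i+\log(1+3\beta_ie^{-\mu_i})\le r_i+3E_i .$$
Thus $W_i\le2r_i+6E_i$.

**3. Summing over detectors.** We have $r_i\le\sum_jp_{ij}(1-\theta_j)(d_j-1)_+$ and $(1-\theta_j)w_j=(w_j-\omega_j)_+$. The right inequality in (B.6), followed by (A.1), yields
$$\sum_iy_ir_i\le\frac1\tau\sum_j(1+e^{-d_j})(d_j-1)_+\le\frac S\tau .$$
Together with (B.5) and (B.7), this proves $W\le2S/\tau+6E$. ∎

*Proof of (3.2).* By (B.4),
$$\frac{3S}\tau+6E\le\frac6\kappa\big(\Psi(x)-\Psi(x^+)\big).$$
Sum Lemma B.1 over $x^0,\dots,x^{k-1}$ and use that $\Psi$ is nonincreasing along the orbit.

*Proof of (3.3).* Let $x^*$ be a minimizer and $\delta_k=\Psi(x^k)-\Psi(x^*)$. We first bound $\delta_1$ independently of $y$.

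Since $g_j\le\Lambda$, formula (2.3) gives $x^1\ge x^0/3$. Hence $0\le\nabla G(x^1)\le3\nabla G(x^0)$. If $x_j^1<a$, then $\omega_j=0$ at the first step, and (B.1) gives $w_j\le3/\tau$ there. For such $j$,
$$\partial_jG(x^1)\le\frac9{\tau\varepsilon a}.$$
If $x^1_j=a$, then $\partial_jG(x^1)(x_j^*-x_j^1)\le0$. By convexity,
$$\delta_1\le\big\langle\nabla Q(x^1)-\nabla G(x^1),\,x^1-x^*\big\rangle\le n\Big(a\Lambda+\frac9{\tau\varepsilon}\Big)\le\frac{11n}{\tau\varepsilon}.$$

We now move the comparison point into $\Omega$, a standard device for logarithmic barriers (see the discussion in [14]). Let $z=(1-\frac1k)x^*+\frac1kx^1$. Then $\Psi(z)-\Psi(x^*)\le\delta_1/k$. Also $1/k\le z_j/x_j^1\le3/\varepsilon$, so $D_h(z,x^1)\le n(\log k+3/\varepsilon)$. Summing Lemma B.1 over $x^1,\dots,x^k$ gives
$$k\delta_k\le\frac n\tau\Big(\log k+\frac3\varepsilon\Big)+\Big(1+\frac6\kappa\Big)\delta_1\le\frac n\tau\Big(\log k+\frac{80}{\kappa\varepsilon}\Big).\qquad∎$$

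### B.3 Proof of Theorem 3.3

The orbit stays in a compact subset of $\operatorname{dom}\Psi$. Summing (B.4) along it and using Lemma A.1 shows that $d^k\to0$ and $E^k\to0$. Hence $S^k\to0$ and $\|x^{k+1}-x^k\|\to0$.

A bounded sequence with vanishing increments has a connected set of cluster points. Call this set $\Gamma$. By continuity, every point of $\Gamma$ is fixed by $T$. At a fixed point, (2.3) gives $\partial_jF=0$ if $0<x_j<a$, and $\partial_jF\le0$ if $x_j=a$.

Suppose that the orbit converges to $\bar x$, with $\bar x_j=0$ and $\partial_jF(\bar x)<0$. Then the positive sequence $x_j^k$ is eventually nondecreasing, a contradiction. So the limit of a convergent orbit is critical, and it remains to prove convergence.

**Case 1.** Average Lemma B.1 along the orbit. Since $S^k,E^k\to0$, we get $\lim_k\Psi(x^k)\le\Psi(z)$ for every $z\in\Omega$. As $\Psi$ is continuous on its domain, $\Gamma\subset\operatorname{argmin}\Psi$.

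We claim that every difference $v=z-z'$ of two minimizers satisfies
$$\langle\nabla F(x),v\rangle=0\qquad\text{for all }x\in\Omega. \tag{B.8}$$
The convex functions $\mathrm{KL}(y,A\cdot)$ and $R$ have a constant sum on $[z,z']$, so both are affine there. For the first, this forces $(Av)_i=0$ whenever $y_i>0$. Its derivative along $v$ then equals $\langle s,v\rangle$ everywhere. For the second, analyticity gives $R(z+tv)=R(z)-t\langle s,v\rangle$ for all real $t$. The inequality
$$R(z+tv)\ge R(x)+\langle\nabla R(x),z+tv-x\rangle\qquad(t\in\mathbb R)$$
then forces $\langle\nabla R(x),v\rangle=-\langle s,v\rangle$. This proves (B.8).

Choose $\bar x\in\Gamma$ for which $B=\{j:0<\bar x_j<a\}$ has the largest cardinality, and suppose that the orbit does not converge to $\bar x$. Take $0<r<a$ so small that the orbit leaves the ball of radius $r$ around $\bar x$ infinitely often, and that $0<x_j<a$ whenever $j\in B$ and $\|x-\bar x\|\le2r$.

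Let $x^{k_i}\to\bar x$, and let $l_i>k_i$ be the first index with $\|x^{l_i}-\bar x\|\ge r$. Along a subsequence, $x^{l_i}\to x'\in\Gamma$ with $\|x'-\bar x\|=r$. By maximality of $B$, we have $x'_j\in\{0,a\}$ for $j\notin B$. Since $r<a$, the nonzero vector $v=\bar x-x'$ is supported in $B$.

For large $i$, $k_i\le k<l_i$ and $j\in B$, we have $x_j^{k+1}<a$. Thus $1/x_j^{k+1}-1/x_j^k=\tau\partial_jF(x^k)$, and (B.8) gives
$$\sum_{j\in B}v_j\big(1/x_j^{l_i}-1/x_j^{k_i}\big)=0.$$
In the limit, $\sum_{j\in B}v_j^2/(x'_j\bar x_j)=0$. This contradicts $v\neq0$.

**Case 2.** Fix $y\in\mathbb N^m$ and a relatively open face of the cube, with set of free coordinates $B\ne\emptyset$. The part of this face in $\operatorname{dom}\Psi$ is an open subset of $\mathbb R^B$. The fixed points in it solve
$$\nabla_B\big(\mathrm{KL}(y,A\cdot)+R_0\big)(x)=-c_B.$$
The left side is a $C^1$ map into $\mathbb R^B$. By Sard's theorem, $-c_B$ is a regular value for almost every $c$, and then the solutions are isolated.

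There are countably many $y$ and finitely many faces. Outside one null set of vectors $c$, the fixed points therefore form a countable set for every $y\in\mathbb N^m$. Its connected subset $\Gamma$ is a single point.

**Case 3.** We follow the argument of [16]. Let $\bar x\in\Gamma\cap\Omega$, which is a critical point, and let $\ell_k=\|x^{k+1}-x^k\|$. Since $\nabla^2h\succeq a^{-2}I$ on $\Omega$, (3.1) gives $\Psi(x^k)-\Psi(x^{k+1})\ge c_1\ell_k^2$ with $c_1>0$. If $\Psi(x^k)=\Psi(\bar x)$ for some $k$, the orbit is eventually constant. Assume otherwise.

The vector $\omega/x$ is normal to the cube at $x^+$. By (B.1),
$$\nabla F(x^+)-\nabla F(x)+\frac1\tau\Big(\frac1{x^+}-\frac1x\Big)\in\partial\Psi(x^+).$$
So there are $r,C>0$ such that $\operatorname{dist}(0,\partial\Psi(x^k))\le C\ell_{k-1}$ for all large $k$ with $\|x^k-\bar x\|\le r$.

Decrease $r$ so that Theorem A.2 applies, and set $\psi_k=\psi(\Psi(x^k)-\Psi(\bar x))$. For these $k$, concavity of $\psi$ gives $\ell_k^2\le\frac C{c_1}\ell_{k-1}(\psi_k-\psi_{k+1})$, and hence
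$$2\ell_k\le\ell_{k-1}+\frac C{c_1}(\psi_k-\psi_{k+1}).$$
Choose a large $k_0$ with $\|x^{k_0}-\bar x\|+\ell_{k_0-1}+\frac C{c_1}\psi_{k_0}<r$. Summing the last inequality shows by induction that the orbit stays in the ball, and that $\sum_{k\ge k_0}\ell_k\le\ell_{k_0-1}+\frac C{c_1}\psi_{k_0}$. The orbit therefore converges. ∎

### B.4 Proof of Theorem 3.4

Sufficiency is case 1 of Theorem 3.3. We construct the periodic orbits.

**Part 1.** Let $\tau a\|A\|_1>2$, and choose $j$ with $s_j=\|A\|_1$. Set $v_j=1$ and $v_l=\varepsilon\in(0,1)$ for $l\ne j$. Put
$$V=\operatorname{diag}(v),\qquad H=VA^\top\operatorname{diag}(Av)^{-1}AV .$$
The matrix $H$ is symmetric and positive semidefinite. Its entries are nonnegative and its row sums are $s_lv_l$. Hence $H\to s_je_je_j^\top$ as $\varepsilon\to0$. Fix $\varepsilon$ so that the largest eigenvalue $\lambda$ of $H$ is simple and satisfies $\tau a\lambda>2$. Let $u$ be a corresponding eigenvector.

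For $t>0$, take $y=tAv$ and use the coordinates $x=tv/(\mathbf 1+\zeta)$. Where the projection is inactive, the layer reads
$$\zeta^+=\zeta-\tau tP(\zeta),\qquad P(\zeta)=VA^\top\Big(\frac{Av}{A\big(v/(\mathbf 1+\zeta)\big)}-\mathbf 1\Big).$$
The map $P$ does not depend on $t$, and $P(0)=0$, $DP(0)=H$. It takes values in $Z=\operatorname{range}(VA^\top)=\operatorname{range}(H)$, on which $H$ is invertible.

For small $\zeta,\eta\in Z$, the points $\zeta\pm\eta$ are exchanged exactly when
$$\Phi(t,\zeta,\eta):=\Big(P(\zeta+\eta)+P(\zeta-\eta),\ \ 4\eta-\tau t\big[P(\zeta+\eta)-P(\zeta-\eta)\big]\Big)=0 .$$
We have $\Phi(t,0,0)=0$. The derivative in $(\zeta,\eta)$ at the origin is the symmetric operator $\operatorname{diag}(2H,\,4I-2\tau tH)$ on $Z\times Z$.

At $t_0=2/(\tau\lambda)<a$, its kernel is spanned by $(0,u)$. Its $t$-derivative maps $(0,u)$ to $(0,-2\tau\lambda u)$, which is not in its range. Theorem A.3 gives zeros of $\Phi$ with $\eta\ne0$ arbitrarily close to $(t_0,0,0)$. The two corresponding images are close to $t_0v\in(0,a)^n$, so the projection is inactive and they form an orbit of period two.

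**Part 2.** Let all column sums equal $\sigma$. Take $R(x)=\sum_j\varrho(x_j)$ with
$$\varrho'(\xi)=M_1e^{M_2(\xi-a)/M_1}.$$
This regularizer is convex, analytic and satisfies (2.1). Let $\tau a\Lambda>2$. For $t\in(0,a)$, set $N=t(\sigma+\varrho'(t))$ and $y=(N/\sigma)A\mathbf 1$.

At the constant image $\xi\mathbf 1$, every partial derivative of $F$ equals $\sigma+\varrho'(\xi)-N/\xi$. This expression increases strictly in $\xi$ and vanishes at $t$. Thus $T(\xi\mathbf 1)=f(\xi)\mathbf 1$ for a continuous map $f:(0,a]\to(0,a]$, with $f(t)=t$ and $f(\xi)<\xi$ on $(t,a]$. Moreover,
$$f'(t)=1-\tau\big(N+t^2\varrho''(t)\big)\longrightarrow1-\tau a\Lambda<-1\qquad\text{as }t\to a .$$
Fix $t$ with $f'(t)<-1$. Then $f(f(\xi))>\xi$ just to the right of $t$, while $f(f(a))\le a$. Some point of $(t,a]$ is therefore fixed by $f\circ f$, and it is not fixed by $f$.

With $\varrho=0$, the same argument applies whenever $2/\tau<N<a\sigma$. This proves Remark 3.5. ∎

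## Appendix C. Proofs of Section 4

### C.1 Proof of Theorem 4.1

Let $x^+=T_\phi(x)$ and $d=\log(x^+/x)$. Consider a coordinate with $d_j\ne0$. By (4.1), $-\tau g_j\ge\phi'(x_j^+)-\phi'(x_j)$, with equality if $d_j<0$. Hence (4.2) gives
$$-\tau x_jg_jd_j\ge x_j\big(\phi'(x_j^+)-\phi'(x_j)\big)d_j\ge c(\phi)\big(\mathcal M(x_j,x_j^+)-x_j\big)d_j=c(\phi)\,x_j(e^{d_j}-1-d_j).$$
If $\tau\Lambda\le c(\phi)$, inequality (B.3) yields $F(x^+)\le F(x)$.

Conversely, let $R=0$, $\sigma=s_j=\|A\|_1$ and $\tau\sigma>c(\phi)$. Choose $\xi\ne\zeta$ for which the ratio in (4.2) is less than $\tau\sigma$. The number
$$\gamma=\xi+\frac{\xi\,(\phi'(\zeta)-\phi'(\xi))}{\tau\sigma}$$
then lies strictly between $\xi$ and $\mathcal M(\xi,\zeta)$, so it is positive. Take $y=\gamma Ae_j$. The function $F$ is smooth near $\xi e_j$ and $\zeta e_j$, and
$$\tau\,\partial_jF(\xi e_j)=\tau\sigma(1-\gamma/\xi)=\phi'(\xi)-\phi'(\zeta).$$
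Let $x\in\Omega$ tend to $\xi e_j$. The gradient stays bounded and $\phi'(0^+)=-\infty$, so (4.1) gives $T_\phi(x)\to\zeta e_j$. Therefore
$$F(T_\phi(x))-F(x)\ \longrightarrow\ \sigma\big(\mathcal M(\xi,\zeta)-\gamma\big)\log(\zeta/\xi)>0 .\qquad∎$$

### C.2 Proof of Corollary 4.2

**1.** With $d=\log(\zeta/\xi)$, the ratio in (4.2) for $\phi=-\log$ is
$$\frac{d(1-e^{-d})}{\xi(e^d-1-d)}.$$
By Lemma A.1 it is at least $2/\max\{\xi,\zeta\}$. It tends to $2/a$ as $\xi,\zeta\to a$.

**2.** Taking $\zeta=a$ in (4.2) gives
$$\liminf_{\xi\to0}\ \xi\log(1/\xi)\,\big(-\phi'(\xi)\big)\ge a\,c(\phi). \tag{C.1}$$
The claim follows by integration.

**3.** Let $\ell(\xi)=2+\log(a/\xi)\ge2$, so that $\phi=\log\ell$. Then
$$\phi'=-\frac1{\xi\ell},\qquad\phi''=\frac{\ell-1}{\xi^2\ell^2}\ge\frac1{2\xi^2\ell}.$$
The function $\xi\ell(\xi)$ increases from $0$ to $2a$ on $(0,a]$.

If $\zeta<\xi$, then $\phi''\ge1/(2\xi^2\ell(\xi))$ on $[\zeta,\xi]$, and $\xi-\mathcal M\le\xi-\zeta$. The ratio in (4.2) is at least $1/(2\xi\ell(\xi))\ge1/(4a)$.

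If $\zeta>\xi$, put $d=\log(\zeta/\xi)$. Integrating $\phi''$, and using that the logarithmic mean is at most the arithmetic mean, we get
$$\xi\big(\phi'(\zeta)-\phi'(\xi)\big)\ge\frac{\zeta-\xi}{2\zeta\ell(\xi)},\qquad\mathcal M-\xi\le(\zeta-\xi)\min\Big\{\frac12,\frac1d\Big\}\le\frac{2(\zeta-\xi)}{2+d}.$$
Since $\ell(\xi)=\ell(\zeta)+d\le\ell(\zeta)(2+d)/2$, the ratio is at least $1/(2\zeta\ell(\zeta))\ge1/(4a)$.

Along the ray $t\mathbf 1$, the second derivative of $\mathrm{KL}(y,A\cdot)$ is $\|y\|_1/t^2$, whereas $t^2\phi''(t)\to0$ as $t\to0$. So relative smoothness fails for $y\ne0$.

**4.** Since $\partial_jF\le\Lambda$, (4.1) gives $-\phi'(x_j^k)\le Ck$ for some $C>0$ and all $k\ge1$. By (C.1), if $0<\varepsilon<a\,c(\phi)/C$, then
$$-\phi'\Big(\frac{\varepsilon}{k\log k}\Big)>Ck$$
for all large $k$. As $\phi'$ is increasing, $x_j^k>\varepsilon/(k\log k)$ for these $k$. ∎
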